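\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bfseries MALA-exchange is not exact: Sharp small-step bias for Gibbs
random fields with Gaussian priors}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent For a Gibbs random field, both the gradient of the log posterior and
the Metropolis-Hastings ratio can be estimated from $N$ simulated datasets. The
MALA-exchange algorithm of Alquier, Friel, Everitt and Boland takes both
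estimates from the same simulations, and was put forward as an exact method. We
show that it is not exact. For every non-trivial field on a finite state space,
every Gaussian prior and every small enough proposal scale $\ep$, its total
variation bias lies between two constant multiples of $\ep/N$, for all $N\geq1$.
For noisy MALA-exchange the order is $\ep/\sqrt N$, provided that $N\ep^2$ is
small. The constants depend on the field, the data and the prior. With no
accept/reject step the bias is $O(\ep^2)$, even when $N=1$. For fixed $N$ and
small steps, the Metropolis correction therefore increases the bias. We compute
the leading term of the bias for fixed $N$, and point out that one more draw
restores exactness.

\paragraph{Keywords and Phrases:} Markov chain Monte Carlo; exchange algorithm;
Langevin algorithms; intractable likelihoods; lower bounds.
\end{abstract}

\section{Introduction}

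The likelihood of an Ising model or of an exponential random graph model
contains a normalising constant which can rarely be computed. Simulation from
the model offers two ways around this. One simulated dataset can stand in for
the ratio of normalising constants in a Metropolis-Hastings step, and the
resulting exchange algorithm of Murray \textit{et al.}~(2006) is exact. An
average over simulated datasets also estimates the gradient of the log
posterior, which is needed for the Metropolis adjusted Langevin algorithm, or
MALA (Roberts and Tweedie 1996). Simulations are expensive, so it is tempting to
use them for both purposes.

Alquier \textit{et al.}~(2014) proposed three Langevin algorithms, each using
$N$ simulations per iteration:
\begin{enumerate}
\item noisy Langevin, which follows the estimated gradient and accepts every
move;
\item MALA-exchange, which adds an exchange test based on the first of the $N$
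simulations;
\item noisy MALA-exchange, which averages over all $N$ simulations in this test.
\end{enumerate}
For a scalar parameter with a Gaussian prior, they proved that the first has the
same limit as the discretized Langevin chain when $N\to\infty$. They stated
without proof that the second targets the posterior exactly (their Section~3.5).
They gave no bound for the third, but obtained the rate $N^{-1/2}$ for its
analogue without gradients, on a bounded parameter space.

Noisy MALA-exchange was later reviewed by Park and Haran~(2018), and the reuse of
draws was carried over to Hamiltonian Monte Carlo by Stoehr
\textit{et al.}~(2019). Andrieu \textit{et al.}~(2018) explain that an unbiased
estimate of the acceptance ratio need not give an exact algorithm, and that
averaging generally breaks detailed balance. General upper bounds on the bias of
noisy chains have been developed by Medina-Aguayo \textit{et al.}~(2016) and Lin
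\textit{et al.}~(2023) among others; see Rudolf \textit{et al.}~(2024) for a
survey. For stochastic gradient Langevin algorithms with no accept/reject step,
bounds of the order of the proposal variance are known (Vollmer \textit{et al.}
2016; Li and Wang 2025; Paulin and Whalley 2026). We know of no earlier work
which questions the exactness of MALA-exchange, or which determines the bias of
either adjusted algorithm.

In this paper we determine both biases for small steps, for all non-trivial
finite fields with Gaussian priors. Section~\ref{sec:main} contains the results.
With proposal covariance $\ep^2I$, the bias of MALA-exchange has exact order
$\ep/N$. That of noisy MALA-exchange has exact order $\ep/\sqrt N$ when $N\ep^2$
is small, so in this range the rate $N^{-1/2}$ cannot be improved. These lower
bounds hold for each model in the class, and not only in the worst case. For
fixed $N$ they exceed the $O(\ep^2)$ bias of the algorithm that the test was
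meant to correct. Section~\ref{sec:ex} interprets the leading term of the bias
and evaluates it in an example.

\section{MALA-exchange algorithms}
\label{sec:main}

Let $f(y|\theta)=q_\theta(y)/Z(\theta)$, where
$q_\theta(y)=\exp(\theta\cdot s(y))$, $\theta\in\R^k$ and $y\in Y$. We make two
assumptions.

\medskip
\noindent{\bf (A1)} $Y$ is finite and $s:Y\to\R^k$ is not constant.

\noindent{\bf (A2)} The prior $\pi_0$ is $\mathcal N(\mu,\Lambda^{-1})$, with
$\Lambda$ positive definite.

\medskip
\noindent Let $\pi$ be the posterior given the observation $y$. Write $f_\theta$
for the law of the sufficient statistic under $f(\cdot|\theta)$, and $m(\theta)$
for its mean. Then
\[
\nabla\log\pi=\gamma-m,\qquad\text{where }\gamma(\theta)=s(y)-\Lambda(\theta-\mu).
\]
The algorithms use a simulated dataset only through its statistic. Their state
is thus $(\theta,\bs)$, where $\bs=(s_1,\dots,s_N)$ holds the stored draws. We
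denote the averages of $\bs$ and $\bs'$ by $S$ and $S'$, and let
$h(\cdot|\theta,S)$ be the density of
\[
\mathcal N\Big(\theta+\frac{\ep^2}{2}(\gamma(\theta)-S),\ \ep^2I\Big).
\]
A proposal covariance $\ep^2\Sigma_0$, with $\Sigma_0$ fixed and positive
definite, reduces to this case by a linear change of parameter.

\begin{algorithm}[ht]
\caption{One step of MALA-exchange ($M=1$) or noisy MALA-exchange ($M=N$)}
\label{alg}
\begin{algorithmic}
\State Draw $\theta'\sim h(\cdot|\theta,S)$.
\State Draw $s'_1,\dots,s'_N$ independently from $f_{\theta'}$.
\State Move to $(\theta',\bs')$ with probability $\alpha=\min(1,\hat\alpha)$, where
\[
\hat\alpha=\frac{q_{\theta'}(y)\pi_0(\theta')h(\theta|\theta',S')}
{q_{\theta}(y)\pi_0(\theta)h(\theta'|\theta,S)}\;
\frac1M\sum_{i=1}^Me^{(\theta-\theta')\cdot s'_i}.
\]
\State Otherwise, remain at $(\theta,\bs)$.
\end{algorithmic}
\end{algorithm}

These are the algorithms of Sections~3.5 and~3.6 of Alquier
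\textit{et al.}~(2014), with exact simulation from the model. Their pseudo-code
omits the step-size factor in the mean of $h$, and in the noisy version it
labels the draws inconsistently. We read these as misprints and take $h$ to be
the density of the proposal actually made.

We refer to MALA-exchange as case E and to noisy MALA-exchange as case NE.
Setting $\alpha=1$ gives the noisy Langevin algorithm, case L. The
$\theta$-marginals of the invariant laws are denoted by $\hat\pi_{\rm E}$,
$\hat\pi_{\rm NE}$ and $\hat\pi_{\rm L}$, or simply $\hat\pi$. The total
variation distance is $\|\cdot\|$.

\subsection{Upper and lower bounds on the bias}

\begin{thm}
\label{thm:main}
Under {\bf (A1)} and {\bf (A2)} there are constants $\ep_0,c,C>0$, depending
only on the field, the data and the prior, with the following property. For all
$0<\ep\leq\ep_0$ and all $N\geq1$, the three chains are geometrically ergodic,
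and
\begin{align}
\frac{c\,\ep}{N}\ \leq\ \|\hat\pi_{\rm E}-\pi\|\ &\leq\ \frac{C\ep}{N},
\label{eq:E}\\
\frac{c\,\ep}{\sqrt N}\,\mathbf 1_{\{N\ep^2\leq c\}}\ \leq\
\|\hat\pi_{\rm NE}-\pi\|\ &\leq\ \frac{C\ep}{\sqrt N}+C\ep^2,\label{eq:NE}\\
\|\hat\pi_{\rm L}-\pi\|\ &\leq\ C\ep^2.\label{eq:L}
\end{align}
\end{thm}
Proofs are deferred to Appendix~\ref{sec:proofs}. The theorem immediately tells
us how many simulations the adjusted algorithms need to reach the order of
accuracy which the unadjusted one has with a single simulation.

\begin{cor}
Assume {\bf (A1)} and {\bf (A2)}, and let $N=N(\ep)$. As $\ep\to0$,
MALA-exchange has bias $O(\ep^2)$ if and only if $\liminf N\ep>0$. Noisy
MALA-exchange has bias $O(\ep^2)$ if and only if $\liminf N\ep^2>0$.
\end{cor}

\begin{rmk}
The lower bounds concern the law of $\theta$ alone. A failure of detailed
balance on the space of $(\theta,\bs)$ would not by itself imply them.
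\end{rmk}

\begin{rmk}
The order in \eqref{eq:L} is the one found by Li and Wang~(2025) for stochastic
gradients which are smooth functions of $\theta$. Our gradient noise is discrete
and its law depends on $\theta$, so we include a short proof.
\end{rmk}

\subsection{The leading term of the bias}

To first order, $\log\hat\alpha$ equals $(\theta'-\theta)\cdot v$, where
\[
v=v(\bs,\bs')=\frac{S+S'}2-\frac1M\sum_{i=1}^Ms'_i .
\]
Let $\E_\theta$ denote expectation when all $2N$ draws are independent with law
$f_\theta$, and let $\E_\xi$ denote expectation over $\xi\sim\mathcal N(0,I)$.
Put
\[
\Pi=\frac{vv^T}{|v|},\qquad\Gamma(\theta)=\E_\theta\Pi,\qquad
H=\frac1N\sum_{i=1}^N(s_i-S)(s_i-S)^T,\qquad\kappa=\E_\xi|\xi_1|,
\]
with $\Pi=0$ when $v=0$, and $\sgn 0=0$. In case E set $\beta=1/(2N-1)$ and
\[
R(\theta)=\E_\theta\big[(|v|I+\Pi)(s_1-m)-\beta\,\Pi(s'_1-m)\big].
\]
In case NE set $\beta=1$ and
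\[
R(\theta)=\E_\theta\big[|v|(S-m)\big]
+\kappa^{-1}\E_\xi\E_\theta\big[\sgn(\xi\cdot v)(\xi^TH\xi)\,\xi\big].
\]
Finally, let
$L\varphi=\frac12(\operatorname{tr}\nabla^2\varphi+\nabla\log\pi\cdot\nabla\varphi)$
be the generator of the Langevin diffusion. An exact algorithm would give
$\hat\pi(L\varphi)=\pi(L\varphi)=0$.

\begin{thm}
\label{thm:exp}
Assume {\bf (A1)} and {\bf (A2)}, and fix $N$. Let $\varphi$ be a $C^3$ function
whose derivatives up to order three grow at most polynomially. In cases E and
NE, as $\ep\to0$,
\[
\hat\pi(L\varphi)=-\ep\,\pi(b\cdot\nabla\varphi)+o(\ep),\qquad
b=\frac\kappa4\big(\beta\,\Gamma\,\nabla\log\pi+R\big).
\]
\end{thm}
In this sense the chain behaves like a Langevin diffusion with an extra drift
$\ep b$.

\begin{rmk}
Expansions of invariant laws in the step size go back to Talay and
Tubaro~(1990). The corner of $\min(1,\cdot)$ is known to produce odd powers of
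$\ep$ in the dynamics of MALA; see Fathi and Stoltz~(2017). There the invariant
law is exact, whereas here the corner affects the invariant law itself.
\end{rmk}

\subsection{Connection with the exchange algorithm}

The exchange algorithm is exact because a move and its reversal can be matched
using the same auxiliary draw, which is then discarded. In MALA-exchange this
draw is kept, and it enters the reverse proposal density. Separating the two
roles removes the bias. The next lemma is just the argument of Murray
\textit{et al.}~(2006) on a larger state space.

\begin{lemma}
\label{lem:fix}
In Algorithm~\ref{alg}, replace the last factor of $\hat\alpha$ by
$e^{(\theta-\theta')\cdot z}$, where $z\sim f_{\theta'}$ is a further
independent draw which is not stored. For every $\ep$ and $N$, the resulting
chain is reversible with respect to $\pi(\theta)f_\theta^{\otimes N}(\bs)$.
\end{lemma}

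\section{Examples}
\label{sec:ex}

\subsection{Fields with one parameter}

When $k=1$ we have $\Gamma=\E_\theta|v|$, and to first order a proposal from
$\theta$ is rejected with probability
$\operatorname{rej}(\theta)=\ep\kappa\Gamma(\theta)/2$. The total drift given by
Theorem~\ref{thm:exp} is
\[
\tfrac12\big(1+\beta\operatorname{rej}(\theta)\big)(\log\pi)'(\theta)
+\tfrac14\ep\kappa R(\theta).
\]
The term $R(\theta)$ measures skewness: reflecting all the draws shows that it
vanishes wherever $f_\theta$ is symmetric about its mean. Apart from this term,
the chain is pulled too strongly towards the mode. The relative excess is the
rejection probability for noisy MALA-exchange, and $1/(2N-1)$ times the
rejection probability for MALA-exchange.

\subsection{An Ising model}

Take two spins, so that $s(y)=y_1y_2\in\{-1,1\}$. Suppose that $s(y)=1$ is
observed and that the prior is $\mathcal N(-1,1)$. Then
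$\pi(\theta)\propto e^{-\theta^2/2}/\cosh\theta$. For $N=1$ we find
$\Gamma=1/(2\cosh^2\theta)$ and $R=-\Gamma\tanh\theta$. The function
$g(\theta)=\theta^2+\theta\tanh\theta$ has posterior mean exactly $1$, but
Theorem~\ref{thm:exp} with $\varphi=\theta^2/2$ gives
\[
\hat\pi_{\rm E}(g)=1-\frac{\kappa\ep}{4}\int
\frac{\theta(\theta+2\tanh\theta)}{\cosh^2\theta}\,\pi(\theta)\,{\rm d}\theta+o(\ep).
\]
The integral is positive, so MALA-exchange underestimates this measure of
posterior spread.

\section{Conclusion}

For finite Gibbs random fields with Gaussian priors and small steps, the
exactness claimed for MALA-exchange has to be replaced by the rate $\ep/N$. No
analysis of noisy MALA-exchange can improve on $\ep/\sqrt N$ while $N\ep^2$ is
small. Since the modification in Lemma~\ref{lem:fix} costs one draw per
iteration, we recommend it in place of MALA-exchange.

Our constants are not explicit, and we do not track their dependence on the
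dimension or on the size of the field. The results do not quantify the bias at
the acceptance rates near $25\%$ used in the experiments of Alquier
\textit{et al.}~(2014). The exact order of the bias of noisy MALA-exchange for
$N\gg\ep^{-2}$ also remains open.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alquier, P., N. Friel, R. Everitt and A. Boland (2014). Noisy Monte Carlo:
Convergence of Markov chains with approximate transition kernels.
arXiv:1403.5496. Section numbers refer to this preprint.
\item Andrieu, C., A. Doucet, S. Y{\i}ld{\i}r{\i}m and N. Chopin (2018). On the
utility of Metropolis-Hastings with asymmetric acceptance ratio.
arXiv:1803.09527.
\item Bogachev, V. I. and M. R\"ockner (1995). Regularity of invariant measures
on finite and infinite dimensional spaces and applications.
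\textit{J. Funct. Anal.} 133.
\item Brascamp, H. J. and E. H. Lieb (1976). On extensions of the
Brunn-Minkowski and Pr\'ekopa-Leindler theorems. \textit{J. Funct. Anal.} 22.
\item Fathi, M. and G. Stoltz (2017). Improving dynamical properties of
metropolized discretizations of overdamped Langevin dynamics.
\textit{Numer. Math.} 136.
\item Li, L. and Y. Wang (2025). A sharp uniform-in-time error estimate for
stochastic gradient Langevin dynamics. \textit{CSIAM Trans. Appl. Math.} 6.
\item Lin, N., Y. Liu and A. Smith (2023). Perturbation analysis of Markov chain
Monte Carlo for graphical models. arXiv:2312.14246.
\item Medina-Aguayo, F. J., A. Lee and G. O. Roberts (2016). Stability of noisy
Metropolis-Hastings. \textit{Stat. Comput.} 26.
\item Meyn, S. P. and R. L. Tweedie (1993). \textit{Markov Chains and Stochastic
Stability}. Springer.
\item Murray, I., Z. Ghahramani and D. MacKay (2006). MCMC for
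doubly-intractable distributions. \textit{Proceedings of UAI}.
\item Park, J. and M. Haran (2018). Bayesian inference in the presence of
intractable normalizing functions. \textit{J. Amer. Statist. Assoc.} 113.
\item Paulin, D. and P. A. Whalley (2026). Theoretical guarantees for stochastic
gradient Langevin dynamics. arXiv:2610.01651.
\item Roberts, G. O. and R. L. Tweedie (1996). Exponential convergence of
Langevin distributions and their discrete approximations. \textit{Bernoulli} 2.
\item Rudolf, D., A. Smith and M. Quiroz (2024). Perturbations of Markov chains.
arXiv:2404.10251.
\item Stoehr, J., A. Benson and N. Friel (2019). Noisy Hamiltonian Monte Carlo
for doubly intractable distributions. \textit{J. Comput. Graph. Statist.} 28.
\item Talay, D. and L. Tubaro (1990). Expansion of the global error for
numerical schemes solving stochastic differential equations.
\textit{Stoch. Anal. Appl.} 8.
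\item Vollmer, S. J., K. C. Zygalakis and Y. W. Teh (2016). Exploration of the
(non-)asymptotic bias and variance of stochastic gradient Langevin dynamics.
\textit{J. Mach. Learn. Res.} 17.
\end{list}}

\appendix
\section{Proofs}
\label{sec:proofs}

We study the stationary flow of accepted moves from $\theta$ to $\theta'$. It
departs from detailed balance for two reasons: the test reuses draws
(Lemma~\ref{lem:sigma}), and the stored draws do not have law
$f_\theta^{\otimes N}$ (Lemma~\ref{lem:stored}). An entropy inequality turns the
size of these two defects into the upper bounds. Their leading terms, tested
against a suitable function, give the lower bounds.

\subsection{Notation and stability}

The constants $c,C>0$ depend only on the field, the data and the prior, and may
change from line to line. We decrease $\ep_0$ finitely many times. Let $\eta$ be
$1/N$ in case E, $N^{-1/2}+\ep$ in case NE, and $\ep$ in case L. In cases E and
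NE put
\[
p(\theta)=1-\max_xf_\theta(x)>0,\qquad d(\theta)=\min\big(p,\sqrt{p/M}\big).
\]
Then $p/N\leq2\beta d\leq2\eta$. Writing $H'$ for the analogue of $H$ built from
$\bs'$, we also have
\begin{equation}
\label{eq:d}
\E_\theta|v|\leq Cd,\qquad\text{and in case NE}\quad\E_\theta|H-H'|\leq Cd.
\end{equation}
In case E this holds because two draws differ with probability at most $2p$. In
case NE, $S$ and $H$ are Lipschitz functions of the empirical frequencies of the
values other than a fixed mode. Each of these frequencies has mean absolute
deviation at most $\min(2p,\sqrt{p/N})$.

We use $\xi$ as a coordinate for $\theta'$, through
$\theta'=\theta+\ep^2\gamma(\theta)/2+\ep\xi$. Let $h_0(\theta'|\theta)$ be the
density of $\theta'$ when $\xi$ is standard normal, so that
\[
h/h_0=\exp(-\ep\,\xi\cdot S/2-\ep^2|S|^2/8).
\]
Write $\gamma,m$ for values at $\theta$ and $\gamma',m'$ for values at $\theta'$.
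Put
\begin{gather*}
\Delta=\theta'-\theta,\qquad D=\log Z(\theta')-\log Z(\theta),\qquad
r=\ep(1+|\xi|)+\ep^2|\gamma|,\\
u=S-m,\qquad u'=S'-m,\qquad\bar S=(S+S')/2.
\end{gather*}
A quantity is $O_*(x)$ if it is bounded by
$Cx\exp\{C(|\theta|+|\xi|+\ep^2|\xi|^2)\}$, uniformly in $N$ and in the draws.
For example $r=O_*(\ep)$, $e^{Cr}=O_*(1)$ and $\Delta=\ep\xi+O_*(\ep^2)$. In the
\emph{central region} $|\theta|+|\xi|\leq\ep^{-1/4}$, both $r$ and
$\ep^2|\gamma|^2$ are small, and the exponentials below may be expanded. Outside
it, any $O_*(x)$ is automatically $O_*(\ep^3x)$.

The symbol $\E$ refers to independent $\bs\sim f_\theta^{\otimes N}$ and
$\bs'\sim f_{\theta'}^{\otimes N}$. Since $\|f_\theta-f_{\theta'}\|\leq C|\Delta|$,
each $s_i'$ can be coupled to a draw from $f_\theta$ with failure probability at
most $C|\Delta|$. We call this \emph{the coupling}. It turns $\E$ into
$\E_\theta$, and it changes $S'$, $H'$ and $v$ by $O_*(\ep)$ in $L^1$, uniformly
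in $N$.

Define
\begin{align*}
a&=-\tfrac12\Delta\cdot(S-m)-\tfrac{\ep^2}8|\gamma-S|^2,&
W&=\frac1M\sum_{i\leq M}e^{\Delta\cdot s_i-D},\\
a'&=\tfrac12\Delta\cdot(S'+m)-D-\tfrac{\ep^2}8|\gamma'-S'|^2,&
W'&=\frac1M\sum_{i\leq M}e^{D-\Delta\cdot s'_i}.
\end{align*}
The prior is Gaussian, so
$\log\{\pi(\theta')/\pi(\theta)\}=\Delta\cdot(\gamma+\gamma')/2-D$. It follows
that $\pi(\theta)h(\theta'|\theta,S)$ and $\pi(\theta')h(\theta|\theta',S')$
equal $e^a$ and $e^{a'}$, up to a common factor which does not depend on the
draws. Hence $\hat\alpha=e^{a'-a}W'$, and the ratio for the reverse move is
$e^{a-a'}W$. Note that $\E W=\E W'=1$ and $|\log W|+|\log W'|\leq Cr$.

From $\gamma'=(I-\ep^2\Lambda/2)\gamma-\ep\Lambda\xi$ we get
$|\gamma'|^2\leq(1-c\ep^2)|\gamma|^2+C|\xi|^2$. Therefore
\begin{equation}
\label{eq:tail}
a'-a-|\log W|-|\log W'|\ \geq\ c\ep^4|\gamma|^2-C\ep^2|\xi|^2-Cr .
\end{equation}
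For $|\xi|\leq1$ the right side is at least $-C$, whatever the value of $\theta$.
In particular the total acceptance probability $A(\theta,S)$ from any state is
at least $c$. Finally, with $x_-=\max(-x,0)$, Taylor's formula gives in cases E
and NE
\begin{equation}
\label{eq:first}
a=-\tfrac\ep2\xi\cdot u+O_*(\ep^2),\quad
a'=\tfrac\ep2\xi\cdot u'+O_*(\ep^2),\quad
\alpha=1-\ep(\xi\cdot v)_-+O_*(\ep^2).
\end{equation}

\begin{lemma}
\label{lem:drift}
Let $U=(1+|\gamma|^2)^{1/2}$. For each $t\geq1$ there are $\ep_t,C_t>0$ such
that, for $\ep\leq\ep_t$ and all $N$, the three chains are geometrically ergodic
and $\hat\pi(e^{tU})\leq C_t$.
\end{lemma}

\noindent{\it Proof.} Let $P$ be the kernel and $V=e^{tU}$. In this proof only,
$\E$ is over one proposal from a given state. Thus
$\Delta=\ep^2(\gamma-S)/2+\ep\zeta$, with $\zeta=\xi+\ep S/2$ standard normal.
Fix $\delta\in(0,1]$.

Suppose first that $\ep^2U\leq\delta$. The function $U$ has bounded first and
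second derivatives, and $\nabla U\cdot\E\Delta\leq-c\ep^2U+C\ep^2$. By
\eqref{eq:tail}, $1-\alpha\leq C(r+\ep^2|\xi|^2)$. With $V'=V(\theta')$ we obtain
\[
\frac{PV}V-1\leq\E\Big[\frac{V'}V-1\Big]+\E\Big[(1-\alpha)\Big|\frac{V'}V-1\Big|\Big]
\leq-ct\ep^2U+C_t(\ep^2+\ep^4U^2).
\]
Choose $\delta$ so that $C_t\delta\leq ct/2$. The right side is then at most
$\ep^2(C_t-ctU/2)$.

Suppose next that $\ep^2U>\delta$. For small $\ep$ we have
$U(\theta')\leq U-c\delta+C\ep(1+|\zeta|)$. So the expectation of the positive
part of $V'/V-1$ tends to zero with $\ep$, uniformly. The event $|\xi|\leq1$ has
probability at least $c$, and on it $\alpha\geq c$ and
$V'/V\leq e^{-ct\delta/2}$. Hence $PV/V-1\leq-\ep^2$ for small $\ep$.

Together these give $PV\leq(1-\ep^2)V+C_t\ep^2$. The accepted moves have a
positive continuous density, so the chain is irreducible and aperiodic, and
bounded sets are small. For such a chain this drift inequality implies geometric
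ergodicity and $\hat\pi(V)\leq C_t$ (Meyn and Tweedie 1993, Theorems~15.0.1
and~14.3.7). $\square$

\medskip
Since $U\geq c|\theta|-C$, each $O_*(1)$ term below has bounded moments of the
orders we need when $\theta\sim\hat\pi$ and $\xi$ is standard normal.

\subsection{The failure of detailed balance}

If the stored draws had law $f_\theta^{\otimes N}$, the flow of accepted moves
under $\pi$ would be
$F(\theta,\theta')=\pi(\theta)\E[h(\theta'|\theta,S)\alpha]$. Put
$\sigma=\log\{F(\theta,\theta')/F(\theta',\theta)\}$. In cases E and NE,
\begin{equation}
\label{eq:ratio}
e^\sigma=\frac{\E\min(e^a,e^{a'}W')}{\E\min(e^aW,e^{a'})},\qquad
|\sigma|\leq Cr .
\end{equation}
The bound holds because both minima equal
$\exp\{-\ep^2\max(|\gamma|^2,|\gamma'|^2)/8+O(r)\}$.

Call a sequence of pairs $(\ep,N)$ \emph{admissible} if $\ep\to0$, if $N$ is
constant or tends to infinity, and if in case NE also $N\ep^2\to0$. The words
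odd and even will refer to $\xi\mapsto-\xi$.

\begin{lemma}
\label{lem:sigma}
In all three cases $\sigma=O_*(\ep^2\eta)$. In cases E and NE, along an
admissible sequence and for almost every $(\theta,\xi)$, the odd part of
$\sigma/\ep^2$ is
\begin{equation}
\label{eq:odd}
\frac\beta2\E_\theta\big[v\cdot(\gamma-\bar S)\sgn(\xi\cdot v)\big]+\mathcal R+o(\eta),
\qquad|\mathcal R|\leq C(1+|\xi|^2)\beta d(\theta).
\end{equation}
If $N$ is constant, we may take
\[
\mathcal R=\begin{cases}
\frac\beta2\E_\theta\big[(\xi\cdot v)|\xi\cdot v|\big]
+\frac12\E_\theta\big[\xi\cdot(s_1-m)\,|\xi\cdot v|\big]&\text{in case E},\\[1mm]
\frac14\E_\theta\big[\xi\cdot(u+u')\,|\xi\cdot v|\big]
+\frac14\E_\theta\big[\sgn(\xi\cdot v)\,\xi^T(H-H')\xi\big]&\text{in case NE}.
\end{cases}
\]
\end{lemma}

\noindent{\it Proof.} Let $G$ be the numerator minus the denominator in
\eqref{eq:ratio}. In the central region $\sigma=G(1+O_*(\ep))$, so there it is
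enough to study $G$.

\medskip
\noindent{\it Case E.} Let $S[x]$ and $S'[x]$ be the averages $S$ and $S'$ with
the first draw replaced by $x$. Let
$l(x)=\Delta\cdot x-D=\log\{f_{\theta'}(x)/f_\theta(x)\}$, and let $s,z$ be
further independent draws from $f_\theta$. Changing the law of $s_1'$ to
$f_\theta$, and calling $z$ the draw used in the test, we get
\[
e^\sigma=\frac{\E\exp\min\{a(S[s])+l(z),\ a'(S'[z])\}}
{\E\,e^{l(s)}\exp\min\{a(S[z])+l(z),\ a'(S'[s])\}}
=:\frac{\E\Psi}{\E\,e^{l(s)}\tilde\Psi}.
\]
Replacing $s$ by $z$ inside either minimum changes it by at most $Cr|s-z|/N$.
After this replacement the two expectations agree, since $\E e^{l(s)}=1$. Hence
$|\sigma|\leq Cr/N$, which gives $\sigma=O_*(\ep^2/N)$ outside the central
region.

Now work in the central region. Put $X=a(S[s])+l(z)$, $X'=a'(S'[z])$ and
\[
t=\frac{\Delta\cdot(s-z)}{2N},\quad
\lambda=\frac{|\gamma-S[s]|^2-|\gamma-S[z]|^2}8,\quad
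\lambda'=\frac{|\gamma'-S'[s]|^2-|\gamma'-S'[z]|^2}8 .
\]
Then, exactly,
\[
\Psi=e^{\min(X,X')},\qquad
\tilde\Psi=e^{t+\min(X+\ep^2\lambda,\;X'-\ep^2\lambda')}.
\]
With $(s,z)$ in the place of $(s_1,s'_1)$ in $S$, $S'$ and $v$, we also have
\begin{equation}
\label{eq:XX}
X'-X=\Delta\cdot v+\tfrac{\ep^2}8\big(|\gamma-S|^2-|\gamma'-S'|^2\big),
\qquad\bar S=z+v.
\end{equation}
Write $G=G_1+G_2+G_3$, where
\[
G_1=\E[(1-e^t)\Psi],\qquad G_2=\E[e^t\Psi-\tilde\Psi],\qquad
G_3=-\E[(e^{l(s)}-1)\tilde\Psi].
\]
In $G_1$ we use $\E t=0$ and $|\Psi-1|\leq C\ep|\xi|+O_*(\ep^2)$. In $G_3$ we may
subtract from $\tilde\Psi$ its value with $s$ replaced by $z$. As $s\neq z$ has
probability at most $2p$, this gives
\[
|G_1|+|G_3|\leq C\ep^2(1+|\xi|^2)\,p/N+O_*(\ep^3/N).
\]
These two terms supply $\mathcal R$. The integrand of $G_2$ is $O_*(\ep^2/N)$,
so $\sigma=O_*(\ep^2/N)$ everywhere.

To evaluate $G_2$, apply the coupling to $s_2',\dots,s_N'$ and compute $v$ from
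the coupled draws. Suppose that $X'-X$ and $X'-X-\ep^2(\lambda+\lambda')$ both
have the sign of $\xi\cdot v\neq0$. Then the integrand of $G_2$ is
\begin{equation}
\label{eq:G2}
\ep^2\big(-\lambda\mathbf 1_{\{\xi\cdot v>0\}}+\lambda'\mathbf 1_{\{\xi\cdot v<0\}}\big)
+O_*(\ep^3/N).
\end{equation}
We check that the other outcomes contribute $o(\ep^2/N)$ to the odd part.
\begin{itemize}
\item If $N\to\infty$, then $v-(m-z)\to0$ in probability. For almost every
$(\theta,\xi)$ we have $\xi\cdot(m(\theta)-x)\neq0$ for all $x\in s(Y)$. Indeed,
if $\omega\cdot s(\cdot)$ is not constant, then $\omega\cdot m$ is strictly
increasing along lines of direction $\omega$, so $\{m=x\}$ is a null set. By
\eqref{eq:XX}, the signs agree with probability tending to one.
\item If $N$ is constant, the coupling changes no draw with probability tending
to one, and $v$ takes finitely many values. For almost every $\xi$ the signs
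eventually agree on $\{v\neq0\}$. On $\{v=0\}$, \eqref{eq:XX} shows that the
integrand divided by $\ep^2$ has a limit which does not depend on $\xi$.
\end{itemize}
Up to an $L^1$ error $O_*(\ep/N)$, neither $\lambda$ nor $\lambda'$ depends on
$\xi$, and $\lambda+\lambda'=-(s-z)\cdot(\gamma-\bar S)/(2N)$. By \eqref{eq:G2},
the odd part of $G_2/\ep^2$ is
\[
\frac1{4N}\E_\theta\big[(s-z)\cdot(\gamma-\bar S)\sgn(\xi\cdot v)\big]+o(1/N).
\]
Now $2Nv$ is the sum of the differences between $z$ and the other $2N-1$ draws,
which are exchangeable under $\E_\theta$. Hence
\begin{equation}
\label{eq:exch}
\E_\theta[s-z\mid v,z]=2N\beta v,
\end{equation}
and \eqref{eq:odd} follows.

When $N$ is constant, use that each of $\Psi$ and $\tilde\Psi$ has the form
$1+\ep\,(\text{linear in }\xi)-\ep|\xi\cdot v|/2+O_*(\ep^2)$. Since
$\E t=\E(e^{l(s)}-1)=0$, the odd parts of $G_1/\ep^2$ and $G_3/\ep^2$ tend to
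\[
\frac1{4N}\E_\theta\big[\xi\cdot(s-z)\,|\xi\cdot v|\big]
\quad\text{and}\quad\frac12\E_\theta\big[\xi\cdot(s-m)\,|\xi\cdot v|\big].
\]
By \eqref{eq:exch} their sum is the stated $\mathcal R$.

\medskip
\noindent{\it Case NE.} Outside the central region, $|\sigma|\leq Cr$ suffices.
Inside it we use
\[
\min(e^x,e^{x'})=\tfrac12(e^x+e^{x'})-e^{(x+x')/2}\sinh(|x-x'|/2),
\]
together with \eqref{eq:first}, $W=1+\ep\xi\cdot u+O_*(\ep^2)$ and
$W'=1-\ep\xi\cdot u'+O_*(\ep^2)$. As $\E W=\E W'=1$, the first term contributes
to $G$
\[
\tfrac12\E\big[(e^{a'}-1)(W'-1)-(e^a-1)(W-1)\big]
=\tfrac{\ep^2}4\E\big[(\xi\cdot u)^2-(\xi\cdot u')^2\big]+O_*(\ep^3).
\]
By the coupling this is $O_*(\ep^3)$. The midpoint $(x+x')/2$ is
$-\ep\xi\cdot(u+u')/4+O_*(\ep^2)$ in the numerator of \eqref{eq:ratio}, and
$+\ep\xi\cdot(u+u')/4+O_*(\ep^2)$ in the denominator. Therefore
\[
G=\tfrac{\ep^2}4\E\big[\xi\cdot(u+u')\,|\xi\cdot v|\big]
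+\tfrac12\E\big[|\ell_2|-|\ell_1|\big]+O_*(\ep^3),
\]
where $\ell_1$ and $\ell_2$ are the forward and reverse log ratios:
\begin{align*}
\ell_1&=\Delta\cdot v-\tfrac{\ep^2}2v\cdot(\gamma-\bar S)+\tfrac{\ep^2}2\xi^TH'\xi+O_*(\ep^3),\\
\ell_2&=\Delta\cdot v+\tfrac{\ep^2}2v\cdot(\gamma-\bar S)+\tfrac{\ep^2}2\xi^TH\xi+O_*(\ep^3).
\end{align*}
Thus $\ell_2-\ell_1=\ep^2B+O_*(\ep^3)$, with
$B=v\cdot(\gamma-\bar S)+\xi^T(H-H')\xi/2$. By \eqref{eq:d} and the coupling,
$\E|v|+\E|B|=O_*(\eta)$. So $\sigma=O_*(\ep^2\eta)$.

Now compute $v$ and $B$ from the coupled draws. Both $\ell_i/\ep$ differ from
$\xi\cdot v$ by $O_*(\ep)$ in $L^1$. If $N\to\infty$, then for almost every $\xi$
the variable $\sqrt N\,\xi\cdot v$ has a non-degenerate normal limit, while
$\sqrt N\ep\to0$. So both $\ell_i$ have the sign of $\xi\cdot v$ with probability
tending to one. Moreover $\sqrt NB$ is bounded in $L^2$. If $N$ is constant, the
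signs agree on $\{v\neq0\}$ as in case E, and on $\{v=0\}$ both $\ell_i/\ep^2$
have even limits. In either situation the odd part of
$\E[|\ell_2|-|\ell_1|]/\ep^2$ is $\E_\theta[B\sgn(\xi\cdot v)]+o(\eta)$. This
proves \eqref{eq:odd} with the stated $\mathcal R$, which is bounded as required
by \eqref{eq:d}.

\medskip
\noindent{\it Case L.} Here $e^\sigma=\E e^a/\E e^{a'}$, and $\sigma=O_*(1)$
deals with the outside of the central region. By the trapezoidal rule,
$D=\Delta\cdot(m+m')/2+O(|\Delta|^3)$. In the central region we thus have
\[
\E e^a=1+\tfrac{\ep^2}8\E\big[(\xi\cdot(S-m))^2-|\gamma-S|^2\big]+O_*(\ep^3),
\]
and the same formula holds for $\E e^{a'}$ with $S',m',\gamma'$. By the coupling
the two differ by $O_*(\ep^3)$. $\square$

\subsection{The law of the stored draws}

Let $\nu$ be the invariant law of $(\theta,\bs)$. Write $x^-=(\theta^-,\bs^-)$
for a state from which $\theta$ is proposed, and $\xi^-,r^-$ for the values of
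$\xi,r$ in that move. Invariance says that
\begin{equation}
\label{eq:inv}
\nu({\rm d}\theta,\bs)A(\theta,S)={\rm d}\theta\,f_\theta^{\otimes N}(\bs)
\int\nu({\rm d}x^-)\,h(\theta|\theta^-,S^-)\,\alpha(x^-;\theta,\bs).
\end{equation}
Define the following functions of $\bs$:
\[
T=\frac{\alpha(x^-;\theta,\bs)}{A(\theta,S)},\qquad
\Phi=\frac{h(\theta'|\theta,S)}{h_0(\theta'|\theta)}\,
\E\big[\alpha(\theta,\bs;\theta',\bs')\mid\bs\big].
\]
Let $\bar T$ and $\bar\Phi$ be their means under $f_\theta^{\otimes N}$, and let
$\Xi=\Cov(T/\bar T,\Phi/\bar\Phi)$ under the same law.

By \eqref{eq:inv}, $\nu({\rm d}x^-)h(\theta|\theta^-,S^-)\bar T\,{\rm d}\theta$ is
a probability measure with $\theta$-marginal $\hat\pi$. Add an independent
standard normal $\xi$, and write $\mathbf E$ for expectation under the resulting
law. Since $0<\bar T\leq C$, the density $\hat\pi$ is positive and bounded. From
now on the weight in $O_*$ may also include that of $(\theta^-,\xi^-)$. Its
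moments under $\mathbf E$ are bounded, by Lemma~\ref{lem:drift} and
$\bar T\leq C$.

Let $\rho=\hat\pi/\pi$, and let $Q(\theta,\theta')$ be the stationary density of
accepted moves from $\theta$ to $\theta'$. By \eqref{eq:inv}, the two marginals
of $Q$ are equal, and they are at most $\hat\pi$.

\begin{lemma}
\label{lem:stored}
We have $Q=\rho(\theta)F(\theta,\theta')\,(1+\mathbf E[\Xi\mid\theta,\xi])$. In
case L, $\Xi=0$. In cases E and NE,
\begin{equation}
\label{eq:Xi}
|\Xi|\leq C\ep^2(1+|\xi|)(1+|\xi^-|)\,p(\theta)/N+O_*(\ep^3/N).
\end{equation}
\end{lemma}

\noindent{\it Proof.} By \eqref{eq:inv}, the law of $\bs$ given $\theta$ under
$\nu$ has density $\mathbf E[T/\bar T\mid\theta]$ with respect to
$f_\theta^{\otimes N}$. Integrating $\Phi$ against this law and using
$F=\pi h_0\bar\Phi$ gives the identity. In case L, $T=1$.

For a function $g$ of $\bs$, let $\delta_ig$ be the largest change caused by
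altering $s_i$. Given $s_1,\dots,s_{i-1}$, the $i$th Doob martingale difference
of $g$ is a function of $s_i$ with oscillation at most $\delta_ig$. Comparing it
with its value at the mode shows that its variance is at most $p(\delta_ig)^2$.
Hence
\[
|\Cov(g_1,g_2)|\leq p\sum_i\delta_ig_1\,\delta_ig_2 .
\]
The function $\log(h\alpha)$ depends on the current draws only through $S$, and
is $Cr$-Lipschitz in $S$. So $\delta_i(\Phi/\bar\Phi)\leq Cre^{Cr}/N$.
Integrating over the proposal and using $A\geq c$, we see that $\log A$ is
Lipschitz in $S$ with constant $C(\ep+\ep^2|\gamma|)\leq Cr^-$. The formula for
$\hat\alpha$ then shows that $\log T$ has oscillation at most $Cr^-$, and that
\[
\delta_i(T/\bar T)\leq Cr^-e^{Cr^-}\big(1/N+\mathbf 1_{\{i\leq M\}}/M\big).
\]
Thus $|\Xi|\leq Cp\,r\,r^-e^{C(r+r^-)}/N$, which implies \eqref{eq:Xi}.
$\square$

\subsection{Proofs of the main results}

\noindent{\it Proof of Theorem~\ref{thm:main}: upper bounds.} Geometric
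ergodicity is given by Lemma~\ref{lem:drift}. Let $J$ be the geometric mean of
$F(\theta,\theta')$ and $F(\theta',\theta)$ in cases E and NE, and their minimum
in case L. Then $J$ is symmetric. Put
\[
j=\frac J{\pi h_0},\qquad\tilde w=\frac FJ(1+\Xi)-1,\qquad
w=\mathbf E[\tilde w\mid\theta,\xi].
\]
In cases E and NE, $F/J=e^{\sigma/2}$ with $|\sigma|\leq Cr$. In case L,
$F/J=\max(1,e^\sigma)$, and $\sigma\leq C\ep^2|\xi|^2+Cr$ by \eqref{eq:tail}.
Lemmas~\ref{lem:sigma} and~\ref{lem:stored} therefore give
\begin{equation}
\label{eq:Q}
Q=\rho(\theta)J(1+w),\qquad j=O_*(1),\qquad\tilde w=O_*(\ep^2\eta).
\end{equation}
Moreover $j\geq c$ when $|\xi|\leq1$. Indeed, there $h/h_0\geq c$ and
$\alpha\geq c$, so $F(\theta,\theta')\geq c\pi h_0$. By \eqref{eq:tail} we also
have
\[
F(\theta',\theta)=\pi(\theta)\,\E\big[h\min(e^{a'-a},W)\big]\geq c\pi h_0\,\E W=c\pi h_0 .
\]
In case L the minimum is replaced by $e^{a'-a}\geq c$.

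Write $\mathcal E(g)=\iint J\,(g(\theta')-g(\theta))^2$. We first bound
$\mathcal E(\sqrt\rho)$, by a discrete form of the entropy estimate of Bogachev
and R\"ockner~(1995). This quantity is finite because
$\iint\rho J=\mathbf Ej<\infty$. As $\hat\pi$ is bounded and has a second moment,
$\log\rho\in L^1(\hat\pi)$. Put $\rho'=\rho(\theta')$. The equality of the
marginals of $Q$, the inequality $\log x\leq2(\sqrt x-1)$ and the symmetry of
$J$ give
\begin{align*}
0=\iint Q\log\frac{\rho'}\rho
&\leq2\iint J(1+w)\sqrt\rho\,(\sqrt{\rho'}-\sqrt\rho)\\
&\leq-\mathcal E(\sqrt\rho)+2\,\mathcal E(\sqrt\rho)^{1/2}\Big(\iint\rho Jw^2\Big)^{1/2}.
\end{align*}
Hence $\mathcal E(\sqrt\rho)\leq4\mathbf E[j\tilde w^2]\leq C\ep^4\eta^2$.

Next we show that $\Var_\pi g\leq C\ep^{-2}\mathcal E(g)$ for $g\in L^2(\pi)$.
Let $\chi$ be a smooth probability density supported in the unit ball, and let
\[
\bar g(\theta)=\int\chi(\xi)\,g(\theta+\ep^2\gamma(\theta)/2+\ep\xi)\,{\rm d}\xi .
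\]
Then $\ep\nabla\bar g=-(I-\ep^2\Lambda/2)\int\nabla\chi(\xi)(g(\theta')-g(\theta))\,{\rm d}\xi$.
By the Cauchy-Schwarz inequality,
\[
(\bar g-g)^2+\ep^2|\nabla\bar g|^2\leq C\int_{|\xi|\leq1}(g(\theta')-g(\theta))^2\,{\rm d}\xi .
\]
Since $j\geq c$ on the unit ball, the right side has $\pi$-integral at most
$C\mathcal E(g)$. As $-\nabla^2\log\pi\succeq\Lambda$, the inequality of Brascamp
and Lieb~(1976) gives
$\Var_\pi\bar g\leq\pi(\nabla\bar g^T\Lambda^{-1}\nabla\bar g)$. The claim
follows. Taking $g=\sqrt\rho$, we conclude that
\begin{equation}
\label{eq:hell}
\|\hat\pi-\pi\|^2\leq\int(\sqrt{\hat\pi}-\sqrt\pi)^2\leq2\Var_\pi\sqrt\rho\leq C\ep^2\eta^2 .
\end{equation}
This proves the upper bounds in \eqref{eq:E}, \eqref{eq:NE} and \eqref{eq:L}.
$\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:main}: lower bounds.} Consider cases E
and NE, and let $\varphi$ be as in Theorem~\ref{thm:exp}. The terms $O$, $O_*$
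and $o$ may now depend on $\varphi$, but the constants $c$ and $C$ do not.

\medskip
\noindent{\it Step 1: an identity for the bias.} By \eqref{eq:first}, the
coupling, $\E_\theta v=0$ and $\sigma=O_*(\ep^2)$,
\begin{align*}
j&=\bar\Phi e^{-\sigma/2}=1-\tfrac\ep2\xi\cdot m-\tfrac\ep2\E_\theta|\xi\cdot v|+O_*(\ep^2),\\
\varphi(\theta')-\varphi(\theta)&=\ep\,\xi\cdot\nabla\varphi
+\tfrac{\ep^2}2(\gamma\cdot\nabla\varphi+\xi^T\nabla^2\varphi\,\xi)+O_*(\ep^3).
\end{align*}
Thus $\E_\xi[j(\varphi(\theta')-\varphi(\theta))]=\ep^2L\varphi+\ep^3g_\ep$, with
$g_\ep(\theta)=O_*(1)$. The left side has $\pi$-integral zero because $J$ is
symmetric, and so does $L\varphi$. Hence $\pi(g_\ep)=0$. By \eqref{eq:hell} and
the Cauchy-Schwarz inequality, $\hat\pi(g_\ep)=O(\ep\eta)$. Now insert
\eqref{eq:Q} in $\iint Q(\varphi(\theta')-\varphi(\theta))=0$, and use
$\tilde w=\sigma/2+\Xi+O_*(\ep^4\eta^2)$. We obtain
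\begin{equation}
\label{eq:weak}
\frac{\hat\pi(L\varphi)}\ep
=-\frac1{\ep^2}\,\mathbf E\Big[\Big(\frac\sigma2+\Xi\Big)\xi\cdot\nabla\varphi\Big]+O(\ep\eta).
\end{equation}

\noindent{\it Step 2: the dominant term.} Take an admissible sequence. In the
term containing $\sigma$, \eqref{eq:hell} lets us replace $\hat\pi$ by $\pi$ at a
cost $o(\eta)$. Only the odd part of $\sigma$ contributes. All terms of
\eqref{eq:odd} are $O_*(\eta)$, so dominated convergence applies. For the first
of them we use $\E_\xi[\xi\sgn(\xi\cdot v)]=\kappa v/|v|$.

For the term containing $\Xi$ we need the law of $(\theta^-,\bs^-,\xi^-)$. Its
density with respect to $\nu\otimes\mathcal N(0,I)$ is $\bar Th/h_0=1+O_*(\ep)$.
Also $\nu\to\pi f^{\otimes N}$ in the sense that their total variation distance
tends to zero, by \eqref{eq:hell} and $T/\bar T=1+O_*(\ep)$. Hence
\begin{equation}
\label{eq:law}
\big\|\operatorname{Law}(\theta^-,\bs^-,\xi^-)-\pi f^{\otimes N}\otimes\mathcal N(0,I)\big\|\to0,
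\qquad\mathbf E|\theta-\theta^-|\to0 .
\end{equation}
By \eqref{eq:Xi} and the continuity of $p|\nabla\varphi|$, the contribution of
$\Xi$ to \eqref{eq:weak} is at most $C\pi(p|\nabla\varphi|)/N+o(\eta)$ in
absolute value. With \eqref{eq:d} and \eqref{eq:odd}, this yields
\begin{equation}
\label{eq:dom}
\Big|\frac{\hat\pi(L\varphi)}\ep+\frac{\kappa\beta}4\,\pi(\nabla\varphi\cdot\Gamma\gamma)\Big|
\leq C\beta\,\pi(d\,|\nabla\varphi|)+o(\eta).
\end{equation}

\noindent{\it Step 3: a lower bound on $\Gamma$.} Fix a unit vector $\omega$ such
that $x\mapsto\omega\cdot x$ is injective on $s(Y)$. We claim that, for all
$\theta$ and $N$,
\begin{equation}
\label{eq:Gamma}
\omega^T\Gamma\omega\geq cd,\qquad|\Gamma|\leq Cd.
\end{equation}
The second bound follows from \eqref{eq:d}. By the Cauchy-Schwarz inequality,
$\omega^T\Gamma\omega\geq(\E_\theta|X|)^2/\E_\theta|v|$, where now
$X=\omega\cdot v$. So it suffices to show that $\E_\theta|X|\geq cd$. Two draws
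differ with probability at least $p$, so $\Var(\omega\cdot s_1)\geq cp$. In case
E, conditioning on $s_1'$ gives
\[
\E_\theta|X|\geq\tfrac12\E_\theta|\omega\cdot(s_1'-m)|\geq cp .
\]
In case NE, $\E_\theta X^2\geq cp/N$ and $\E_\theta X^4\leq C(p/N^3+p^2/N^2)$.
H\"older's inequality gives
\[
\E_\theta|X|\geq\frac{(\E_\theta X^2)^{3/2}}{(\E_\theta X^4)^{1/2}}
\geq c\min\big(p,\sqrt{p/N}\big).
\]

\noindent{\it Step 4: the test function.} For $t\geq1$ let $\theta_t$ solve
$\gamma(\theta_t)=t\omega$, and take
\[
\varphi(\theta)=\chi(\theta-\theta_t)/\pi(\theta),
\]
with $\chi$ as above. This function is smooth and is supported in the unit ball
around $\theta_t$. On that ball, $|\gamma-t\omega|\leq C$ and
\[
\big|\pi\nabla\varphi+t\chi(\theta-\theta_t)\,\omega\big|\leq C,
\]
because $\nabla\log\pi=\gamma-m$ and $m$ is bounded. Each $f_\theta(x)$ varies by
a bounded factor on the ball, and therefore so do $p$ and $d$. None of these
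constants depends on $t$ or $N$. By \eqref{eq:dom} and \eqref{eq:Gamma},
\[
\hat\pi(L\varphi)/\ep\ \geq\ \beta d(\theta_t)(ct^2-Ct)-o(\eta).
\]
Fix $t$ with $ct^2-Ct\geq1$. We have $\beta d(\theta_t)\geq p(\theta_t)/(2N)$ in
case E, and $\beta d(\theta_t)\geq p(\theta_t)/\sqrt N$ in case NE. Since
$\hat\pi(L\varphi)\leq2\sup|L\varphi|\,\|\hat\pi-\pi\|$, every admissible
sequence satisfies
\[
\liminf\frac{\|\hat\pi-\pi\|}{\ep\eta}>0 .
\]
Suppose that the lower bound in \eqref{eq:E} or \eqref{eq:NE} failed for every
choice of $\ep_0$ and $c$. Then this ratio would tend to zero along a sequence
with $\ep\to0$, and with $N\ep^2\to0$ in case NE. Such a sequence has an
admissible subsequence, which is a contradiction. $\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:exp}.} We evaluate \eqref{eq:weak} for
fixed $N$. By \eqref{eq:first} and $\E_\xi(\xi\cdot v)_-=\kappa|v|/2$,
\begin{align*}
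T&=1-\ep\big(\xi^-\cdot v(\bs^-,\bs)\big)_-
+\tfrac{\ep\kappa}2\E_\theta\big[|v(\bs,\bs')|\bigm|\bs\big]+O_*(\ep^2),\\
\E_\xi[\xi\,\Phi/\bar\Phi]&=-\tfrac\ep2u+\tfrac\ep2\E_\theta[v\mid\bs]+O_*(\ep^2)
=-\tfrac\ep4u+O_*(\ep^2).
\end{align*}
Take the covariance of these expressions and use \eqref{eq:law} with uniform
integrability. The contribution of $\Xi$ to $b$ is then
\[
-\frac\kappa8\E_\theta\big[(|v(\bs,\bs')|-|v(\bs',\bs)|)\,u\big]
=-\frac\kappa8\E_\theta\big[(S-S')|v|\big].
\]
This is zero in case NE, by symmetry. In case E only the first draws contribute
to it, and by \eqref{eq:exch} it equals $-\frac{\kappa\beta}4\E_\theta[v|v|]$.

By Lemma~\ref{lem:sigma}, the contribution of $\sigma$ to $b$ is
\[
\frac{\kappa\beta}4\E_\theta\big[\Pi(\gamma-\bar S)\big]+\frac12\E_\xi[\xi\mathcal R].
\]
We use $\E_\xi[\xi\xi^T|\xi\cdot v|]=\kappa(|v|I+\Pi)$ and $\Pi v=v|v|$. In case
E, where $\bar S=s_1'+v$, this contribution is
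\[
\frac{\kappa\beta}4\E_\theta\big[\Pi(\gamma-s_1')+v|v|\big]
+\frac\kappa4\E_\theta\big[(|v|I+\Pi)(s_1-m)\big].
\]
The term in $v|v|$ cancels with the contribution of $\Xi$. Writing
$\gamma=\nabla\log\pi+m$ gives the stated formula. In case NE, where
$\bar S=m+(u+u')/2$, we get
\[
\frac\kappa4\Gamma\nabla\log\pi+\frac\kappa8\E_\theta\big[|v|(u+u')\big]
+\frac18\E_\xi\E_\theta\big[\sgn(\xi\cdot v)\,(\xi^T(H-H')\xi)\,\xi\big].
\]
Exchanging $\bs$ and $\bs'$ changes $v$ into $-v$, so the last two terms add up
to $\kappa R/4$. $\square$

\bigskip
\noindent{\it Proof of Lemma~\ref{lem:fix}.} Under
$\pi(\theta)f_\theta^{\otimes N}(\bs)$, the density of accepted moves from
$(\theta,\bs)$ to $(\theta',\bs')$ is
\[
f_\theta^{\otimes N}(\bs)f_{\theta'}^{\otimes N}(\bs')\sum_z
\min\big\{\pi(\theta)h(\theta'|\theta,S)f_{\theta'}(z),\
\pi(\theta')h(\theta|\theta',S')f_\theta(z)\big\}.
\]
This is symmetric in the two states. $\square$

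\end{document}
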